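# Policy Optimization with Deep Transition Networks: Polynomial Regret under Additive Action Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for policy optimization with neural transition models control the eluder dimension by making the network nearly linear in its weights. We show that linearization is unnecessary when the action enters the network additively with the next state. We study transition densities, relative to the standard Gaussian measure, that are proportional to $f(s,s'+M\phi(s,a))$. Here $\phi$ is a known feature map into the unit ball of $\mathbb R^d$, while both the Lipschitz network $f$ and the matrix $M$ are unknown. We assume that $0\le f\le R$, that the normalizing constant is at least one, and that $\|M\|\le B$. This covers networks of any depth whose first layer is well conditioned and no wider than the state.

For $p$ weights, horizon $H$, $T$ steps, and adversarial rewards with full information, we prove the regret bound $\widetilde O\big(R^{11}e^{O(B^2/\gamma)}d^{1/2+\gamma}\sqrt{pH^3T}\big)$ for every $\gamma\in(0,1/6]$. The Lipschitz constant and the number of actions enter only through logarithms, and no identifiability is assumed. We also show that the exponential dependence on $B^2$ is necessary, that one extra first-layer neuron can make the problem exponentially hard, and that value-targeted regression can need exponentially many episodes even when $B=1$. Our guarantees are statistical, not computational.

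## 1 Introduction

Neural networks are used as transition models because they learn their own features. The theory of exploration has mostly had to switch this ability off. The paper *Optimistic Policy Optimization with General Function Approximations* (henceforth OPO) gives a $\sqrt T$-regret for policy optimization against adversarial rewards, in terms of the eluder dimension of the model class. To apply it to a network that maps $(s,a,s')$ to a transition density, OPO confines the weights to a ball around their initialization and takes the width to be at least cubic in the number of episodes. The network is then a kernel method. Even so, in OPO's neural example the bound contains $\log T$ raised to the input dimension.

Some restriction is unavoidable. With many actions, a single ReLU neuron can hide a good action that takes exponentially long to find (Dong et al., 2021). What has been missing is a restriction that leaves the network deep and nonlinear, and still allows exploration over exponentially many actions.

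We give such a restriction. It concerns only how the action is fed to the network, and it uses a feature of OPO's model that OPO does not exploit: the next state is itself an input. Suppose the first layer computes $W_1s'+W_2\phi(s,a)$, where $W_2=W_1M$ for some unknown $M$ with $\|M\|\le B$. Suppose also that the output is a density relative to the Gaussian measure, bounded by $R$. The later layers, and the dependence on the current state, may be arbitrary. For constant $B$ and $R$, we obtain the regret
$$\widetilde O\big(d^{1/2+\gamma}\sqrt{pH^3T}\big)$$
for every fixed $\gamma\in(0,1/6]$. Up to $d^{\gamma}$ and logarithms, this is the dependence on $d$, $p$, and $T$ known for models that are linear in $\phi$. The best bound we can derive from earlier work has $\sqrt{|\mathcal A|}$ in place of $d^{1/2+\gamma}$, and $|\mathcal A|$ may be exponential in $d$.

The result does not come from a small eluder dimension. We exhibit a class with $B=1$ whose eluder dimension is exponential and on which OPO's algorithm fails. It does not come from recovering the weights either. The network may be periodic, flat, or redundant, so $M$ need not be identifiable. Instead, we show that each action on which two models agree is an approximate period linking their networks. An entropy argument for a Metropolis walk shows that the periods of sampled actions nearly generate those of most other actions.

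The theorem has limits. It does not contain OPO's class of very wide networks. It is polynomial in $R$, and it is polynomial in $d$ only when $B^2=O(\log d)$. Our lower bounds show that the restrictions on $B$ and on the first layer cannot be dropped.

Our work builds on several lines of research. The eluder dimension is due to Russo & Van Roy (2013), and value-targeted regression to Ayoub et al. (2020). Li et al. (2022) study the limits of the eluder dimension. Large action sets have been handled through linear structure (Kakade et al., 2020; Zhu et al., 2022). Huang et al. (2021) treat two-layer and polynomial networks, using a generative model or deterministic transitions. Bounded densities take care of exploration over states, as in the theory of coverability (Xie et al., 2023) and in Hu & Simchi-Levi (2026). They do not help with exploration over actions.

Our algorithm combines two known ideas: optimistic posterior sampling with Hellinger decoupling (Zhang, 2022; Agarwal & Zhang, 2022), and running one policy optimizer per model (Liu et al., 2025). The new ingredient is the transfer inequality of Lemma 4.4. Its proof draws on the entropy method for random walks (Benjamini et al., 2015) and on Markov type (Ball, 1992). Its closest relatives concern exactly invariant measures on finite groups, namely the entropic proof of Chang's lemma (Impagliazzo et al., 2014) and Cayley graph sparsification (Hsieh et al., 2025; Basu et al., 2026). Here the measure is not invariant, and the shifts depend on the unknown model.

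### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_\beta=(\mathbb E|X|^\beta)^{1/\beta}$ for a random variable $X$. For probability measures, let
$$D_{\rm TV}(\mu,\mu')=\tfrac12\int|\mathrm d\mu-\mathrm d\mu'|,\qquad D_{\rm H}^2(\mu,\mu')=1-\int\sqrt{\mathrm d\mu\,\mathrm d\mu'}.$$
Shannon entropy is denoted by $\mathrm{Ent}$, and $\mathrm{clamp}(x,a,b)=\max\{\min\{x,b\},a\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All functions are measurable.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning with Adversarial Rewards

The state space is $\mathcal S=\mathbb R^n$, the action set $\mathcal A$ is finite, and every episode starts at $s_1=0$ and lasts $H$ steps. A model is a tuple $P=\{P_h\}_{h=1}^H$ of transition kernels that have densities relative to the standard Gaussian measure $\nu$. The true model $P^\circ$ lies in a known class $\mathcal P$.

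Before episode $k$, an adversary fixes reward functions $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. They may depend on $P^\circ$ and on all earlier episodes, but not on the learner's fresh randomness. The learner runs a Markov policy $\pi^k$, observes its trajectory, and then observes the functions $r_h^k$.

Let $\mathbb P^{\pi,P}$ and $\mathbb E^{\pi,P}$ refer to the trajectory of $\pi$ in the model $P$, and let $V^k(\pi,P)=\mathbb E^{\pi,P}\sum_h r_h^k(s_h,a_h)$. With $K$ episodes and $T=KH$,
$$\mathrm{Regret}(T)=\sup_\pi\sum_{k=1}^K\big(V^k(\pi,P^\circ)-V^k(\pi^k,P^\circ)\big).$$
We compare models by $\mathrm{dist}(P,P')=\sup_\pi D_{\rm TV}(\mathbb P^{\pi,P},\mathbb P^{\pi,P'})$. Fix $\delta\in(0,1/3)$. Let $\mathcal C\subset\mathcal P$ be a smallest $(\delta/K)$-net in this distance, assumed finite, and let $N=|\mathcal C|$.

### 2.2 Gaussian Measure

Let $\nu_v=\mathcal N(v,I)$. Direct integration gives, for $\beta\ge1$,
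$$\|\mathrm d\nu_v/\mathrm d\nu_{v'}\|_{L^\beta(\nu_{v'})}=\exp\big((\beta-1)\|v-v'\|^2/2\big).\tag{2.1}$$
Let $U_\varrho\psi(y)=\mathbb E\,\psi(\varrho y+\sqrt{1-\varrho^2}\,g)$, where $g\sim\nu$. Borell's (1982) reverse hypercontractive inequality states that $\|U_\varrho\psi\|_{\beta_2}\ge\|\psi\|_{\beta_1}$ under $\nu$, whenever $\psi\ge0$, $\beta_2\le\beta_1<1$, and $\varrho^2\le(1-\beta_1)/(1-\beta_2)$. We use it in the following form.

**Lemma 2.1.** Let $\lambda>0$ and $\varrho^2=1/(2+2\lambda)$. Let $\xi,y$ be jointly Gaussian vectors, each standard, with $\|\mathbb E\,\xi y^\top\|\le\varrho$. Then, for bounded $\psi\ge0$,
$$\big\|1/\mathbb E[\psi(y)\mid\xi]\big\|_\lambda\le\big(\mathbb E\sqrt{\psi(y)}\big)^{-2}.$$

*Proof.* Put $y'=\varrho y+\sqrt{1-\varrho^2}\,g$. We can realize $\xi$ as $\varrho^{-1}(\mathbb E\,\xi y^\top)y'$ plus independent Gaussian noise. Then $\mathbb E[\psi(y)\mid\xi]=\mathbb E[U_\varrho\psi(y')\mid\xi]$. Apply Jensen's inequality to $u\mapsto u^{-\lambda}$, and then Borell's inequality with $\beta_1=1/2$ and $\beta_2=-\lambda$. □

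## 3 Algorithm

**Framework:** The learner keeps a distribution $\mu_k$ on $\mathcal C$ and a policy $\pi^{k,P}$ for each $P\in\mathcal C$. In each episode it draws a model and runs that model's policy.

**Policy Evaluation:** Once the rewards are revealed, each policy is evaluated in its own model. Let $Q_h^{k,P}$ be the $Q$-function of $\pi^{k,P}$ under $P$ and $r^k$, and let $v_k(P)=V^k(\pi^{k,P},P)$.

**Policy Improvement:** Each policy takes the exponential-weights step of Even-Dar et al. (2009), which OPO also uses.

**Optimism:** A model gains weight when it explains the data and when it predicts a high return. The fit is measured by the likelihood $\ell_k(P)=\prod_h\frac{\mathrm dP_h(\cdot\mid s_h^k,a_h^k)}{\mathrm d\nu}(s_{h+1}^k)$.

---

**Algorithm 1** Policy Optimization with Optimistic Model Sampling

1. **Input:** net $\mathcal C$, stepsizes $\alpha,\eta$
2. Let $\mu_1$ and all $\pi^{1,P}$ be uniform
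3. **For** $k=1$ to $K$ **do**
4. &emsp;Draw $P^k\sim\mu_k$, run $\pi^k=\pi^{k,P^k}$, and observe the trajectory and $r^k$
5. &emsp;**For** each $P\in\mathcal C$ **do**
6. &emsp;&emsp;Compute $Q^{k,P}$ and $v_k(P)$ &emsp;*(policy evaluation)*
7. &emsp;&emsp;$\pi_h^{k+1,P}(\cdot\mid s)\propto\pi_h^{k,P}(\cdot\mid s)\exp\{\alpha Q_h^{k,P}(s,\cdot)\}$ &emsp;*(policy improvement)*
8. &emsp;$\mu_{k+1}(P)\propto\mu_k(P)\,e^{\eta v_k(P)}\sqrt{\ell_k(P)}$, or $\mu_{k+1}=\mu_k$ if all these weights vanish

---

**Implementation:** The algorithm enumerates $\mathcal C$. We make no claim about its running time.

## 4 Theory

Section 4.1 treats additively conditioned models, and Section 4.2 specializes them to neural networks. Both rely on the general bound of Section 4.3. Section 4.4 gives lower bounds.

**Theorem 4.1** (Informal Version of Theorems 4.3 and 4.6)**.** Suppose the transition density relative to $\nu$ is given by a Lipschitz network with $p$ weights and is bounded by a constant. Suppose the action enters only through an unknown, bounded, linear shift of the next-state input. Then, for any fixed $\gamma\in(0,1/6]$, with high probability,
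$$\mathrm{Regret}(T)=\widetilde O\big(d^{1/2+\gamma}\sqrt{pH^3T}\big).$$

### 4.1 Additively Conditioned Models

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a known map with $\|\phi\|\le1$.

**Assumption 4.2.** There are $R\ge2$, $B\ge1$, and $L\ge2$ such that every $P\in\mathcal P$ has the form
$$P_h(\mathrm ds'\mid s,a)=\frac{f_h\big(s,\;s'+M_h(s)\phi(s,a)\big)}{Z_h(s,a)}\,\nu(\mathrm ds'),$$
where, for all $h,s,a$:

(i) $0\le f_h\le R$, and the normalizing constant satisfies $Z_h(s,a)\ge1$;

(ii) $M_h(s)\in\mathbb R^{n\times d}$ satisfies $\|M_h(s)\|\le B$;

(iii) $f_h(s,\cdot)$ is $L$-Lipschitz.

Both $f$ and $M$ vary over the class, and both may depend on $s$ in any way. The density may vanish. Note that $B$ bounds the Euclidean length of the whole shift, while each coordinate of $\nu$ has unit variance. Since $L$ may be huge, such a shift can still change the next-state law by a constant in total variation.

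**Theorem 4.3.** Suppose Assumption 4.2 holds, and let $\gamma\in(0,1/6]$. With the stepsizes of Theorem 4.10, with probability at least $1-3\delta$,
$$\mathrm{Regret}(T)\le\sqrt{2H^3T\log|\mathcal A|}+R^{11}e^{CB^2/\gamma}\,d^{1/2+\gamma}\log^2(RLdT)\,\sqrt{H^3T\log(N/\delta)}.$$

*Proof.* See Section B.3. □

The core of the proof is the following lemma. It says that accuracy on average over sampled actions implies accuracy at each of half of the actions. The same half works for all pairs of models.

**Lemma 4.4** (Transfer across Actions)**.** Suppose Assumption 4.2 holds. Fix $h$, $s$, $\gamma\in(0,1/6]$, and $\varepsilon\in(0,1]$, and let
$$\Lambda=R^{21/2}e^{CB^2/\gamma}\big(d\log(RLd/\varepsilon)\big)^{1/2+\gamma}.$$
For every distribution $q$ on $\mathcal A$, there is a set $X\subset\mathcal A$ with $q(X)\ge1/2$ such that, for all $P,P^*\in\mathcal P$ and all $a\in X$,
$$D_{\rm TV}\big(P_h(\cdot|s,a),P_h^*(\cdot|s,a)\big)\le\Lambda\Big(\mathbb E_{a'\sim q}D_{\rm H}^2\big(P_h(\cdot|s,a'),P_h^*(\cdot|s,a')\big)\Big)^{1/2}+\frac\varepsilon2.$$

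*Proof.* See Sections B.1 and B.2. □

### 4.2 Neural Function Approximations

Consider a network of the form
$$\mathrm{NN}_w(h,s,a,s')=g_w\big(h,\;s,\;W_1s'+W_2\phi(s,a)\big).$$
The vector $w\in\mathbb R^p$ collects the first-layer matrices $W_1\in\mathbb R^{m\times n}$ and $W_2\in\mathbb R^{m\times d}$, together with the weights of the remaining network $g_w$. Let $\mathcal P$ consist of the models $P_h(\mathrm ds'\mid s,a)\propto\mathrm{NN}_w(h,s,a,s')\,\nu(\mathrm ds')$ with $w$ in a set $\mathcal W$.

**Assumption 4.5.** There are $R\ge2$, $B\ge1$, and $L\ge2$ such that, for all $w,w'\in\mathcal W$:

(i) $0\le\mathrm{NN}_w\le R$ and $\int\mathrm{NN}_w\,\nu(\mathrm ds')\ge1$;

(ii) $W_2=W_1M$ for some $M$ with $\|M\|\le B$;

(iii) $\|w\|\le L$, the network is $L$-Lipschitz in $s'$, and $|\mathrm{NN}_w-\mathrm{NN}_{w'}|\le L(1+\|s\|+\|s'\|)\|w-w'\|$.

Condition (i) holds, for example, if the output is clamped to $[1,R]$. Condition (iii) holds for feedforward networks with Lipschitz activations and bounded weights. There $L$ may be exponential in the depth, which is harmless because only $\log L$ appears below.

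Condition (ii) holds by construction if an action embedding is added to the next-state input. It also holds whenever $m\le n$ and $\|W_2\|\le B\,\sigma_{\min}(W_1)$. For instance, let $m\le n/2$ and $d\le n$, and let the first layer have i.i.d. centered Gaussian entries. Then (ii) holds with an absolute constant $B$, with probability $1-O(e^{-cn})$. It continues to hold when this layer moves by a small constant fraction of its spectral norm. The later layers may move arbitrarily far, subject to (i) and (iii).

**Theorem 4.6.** Suppose Assumption 4.5 holds, and let $\gamma\in(0,1/6]$. With the stepsizes of Theorem 4.10, with probability at least $1-3\delta$,
$$\mathrm{Regret}(T)\le\sqrt{2H^3T\log|\mathcal A|}+R^{11}e^{CB^2/\gamma}\,d^{1/2+\gamma}\log^{5/2}(RLndT/\delta)\,\sqrt{pH^3T}.$$

*Proof.* See Section C. □

### 4.3 General Function Approximations

The following is a variant of the decoupling coefficient of Agarwal & Zhang (2022).

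**Definition 4.7** (Decoupling)**.** The class $\mathcal P$ is $(\Gamma,\varepsilon)$-decoupled if the following holds for every $P^*\in\mathcal P$, every $h$, and every random pair $(P,\pi)$ of a model in $\mathcal P$ and a policy that takes finitely many values. If $\pi'$ is an independent copy of $\pi$, then
$$\mathbb E\,\mathbb E^{\pi,P^*}D_{\rm TV}(P_h,P_h^*)\le\big(\Gamma\cdot\mathbb E\,\mathbb E^{\pi',P^*}D_{\rm H}^2(P_h,P_h^*)\big)^{1/2}+\varepsilon.$$
Both distances are evaluated at $(s_h,a_h)$.

The next two lemmas describe Algorithm 1 when the data come from some $P^*\in\mathcal C$.

**Lemma 4.8** (Policy Improvement)**.** If $\alpha=\sqrt{2\log|\mathcal A|/(HT)}$, then, for every policy $\pi$,
$$\sum_k\big(V^k(\pi,P^*)-v_k(P^*)\big)\le\sqrt{2H^3T\log|\mathcal A|}.$$

*Proof.* See Section A.1. □

**Lemma 4.9** (Optimism)**.** Let $I_k=\mathbb E\,D_{\rm H}^2(\mathbb P^{\pi^{k,P'},P},\mathbb P^{\pi^{k,P'},P^*})$, where the expectation is over independent $P,P'\sim\mu_k$. If $\eta H\le1$, then with probability at least $1-\delta$,
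$$\sum_k\big(v_k(P^*)-\mathbb E_{P\sim\mu_k}v_k(P)\big)\le\frac{\log(N/\delta)}\eta+\eta H^2K-\frac1{e\eta}\sum_kI_k.$$

*Proof.* See Section A.2. □

**Theorem 4.10.** Suppose $\mathcal P$ is $(\Gamma,1/T)$-decoupled with $\Gamma\ge1$. Set $\alpha$ as in Lemma 4.8 and $\eta=\sqrt{\log(N/\delta)/(4\Gamma H^3T)}$. With probability at least $1-3\delta$,
$$\mathrm{Regret}(T)\le\sqrt{2H^3T\log|\mathcal A|}+5\sqrt{\Gamma H^3T\log(N/\delta)}+3H.$$

*Proof.* See Section A.3. □

### 4.4 Lower Bounds

In each part below, the reward is fixed and known. The bound concerns the expected regret on some member of the class.

**Theorem 4.11.**

(i) **The shift must be small.** Let $B\ge8$ and $d\ge B^2$. There is a class of ReLU networks with $O(d)$ weights that satisfies Assumption 4.2 with $n=H=L=2$, $R=3$, and $\log|\mathcal A|=\log|\mathcal P|\le d$. On this class, every algorithm has regret at least $K/80$ whenever $K\le e^{B^2/32}/4$.

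(ii) **The first layer must be restricted.** Let $d\ge64$. There is a class of ReLU networks with $O(d)$ weights, outputs in $[1,3]$, $n=1$, $H=2$, and first-layer width $m=n+1$. On this class, every algorithm has regret at least $K/80$ whenever $K\le e^{d/16}/4$.

(iii) **Value targets do not suffice.** For every $n$, there is a class that satisfies Assumption 4.2 with $d=n+1$, $H=2$, $B=1$, $R=3$, $L=O(n^3)$, and $|\mathcal A|=|\mathcal P|=2^n$. Its eluder dimension in the sense of OPO is at least $2^n-1$ at every scale below $1/10$. OPO's algorithm, with any parameters, has regret at least $K/20$ on it whenever $K\le2^{n-1}$.

(iv) **The rate is nearly optimal.** Let $d\ge2$, $J\ge1$, and $K\ge dJ$. There is a class that satisfies Assumption 4.2 with $n=B=1$, $H=R=3$, $L=2$, $|\mathcal A|=d$, and $\log|\mathcal P|=J\log d$. On this class, every algorithm has regret at least $c\sqrt{dJK}$.

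*Proof.* See Section D. □

On the class in (iii), Theorem 4.3 gives the regret $\widetilde O(n^{1+\gamma}\sqrt T)$, so the separation from OPO's algorithm is exponential. By (iv), for constant $H$, $R$, and $B$, the term $d^{1/2+\gamma}\sqrt{T\log N}$ in Theorem 4.3 is optimal up to $d^\gamma$ and logarithmic factors. We do not claim that the powers of $R$ and $H$ are optimal.

## A Proofs for Section 4.3

### A.1 Proof of Lemma 4.8

By the performance difference identity, the left-hand side equals
$$\sum_h\mathbb E^{\pi,P^*}\sum_k\big\langle Q_h^{k,P^*}(s_h,\cdot),\;\pi_h(\cdot|s_h)-\pi_h^{k,P^*}(\cdot|s_h)\big\rangle.$$
At each state, the inner sum is the regret of exponential weights with gains in $[0,H]$. It is therefore at most $\alpha^{-1}\log|\mathcal A|+\alpha KH^2/2=\sqrt{2HT\log|\mathcal A|}$. Summing over $h$ proves the lemma. □

### A.2 Proof of Lemma 4.9

Let $u_k(P)=v_k(P)-v_k(P^*)\in[-H,H]$, and let
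$$\Xi_k=\mathbb E_{P\sim\mu_k}\Big[e^{\eta u_k(P)}\sqrt{\ell_k(P)/\ell_k(P^*)}\Big].$$
Line 8 gives $\mu_{k+1}(P^*)=\mu_k(P^*)/\Xi_k$, so $\prod_k\Xi_k\ge1/N$.

Let $\mathbb E_k$ condition on the past and on $r^k$. The product $\prod_k(\Xi_k/\mathbb E_k\Xi_k)$ has mean one. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_k\log\mathbb E_k\Xi_k\ge-\log(N/\delta).$$
Given the policy that is run, the mean of $\sqrt{\ell_k(P)/\ell_k(P^*)}$ is one minus the squared Hellinger distance between the two trajectory laws. For $|x|\le1$ we have $e^{-1}\le e^x\le1+x+x^2$. Hence
$$\log\mathbb E_k\Xi_k\le\mathbb E_k\Xi_k-1\le\eta\,\mathbb E_{P\sim\mu_k}u_k(P)+\eta^2H^2-I_k/e.$$
Summing over $k$ and rearranging proves the lemma. □

### A.3 Proof of Theorem 4.10

If $\eta H>1$, the claimed bound exceeds $T$ and there is nothing to prove.

Otherwise, choose $P^*\in\mathcal C$ within distance $\delta/K$ of $P^\circ$. The interactions with $P^\circ$ and with $P^*$ can be coupled so that they coincide with probability at least $1-\delta$. On that event the two regrets differ by at most $2H\delta\le2H$. It thus suffices to bound the regret under $P^*$.

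Fix a policy $\pi$, and let $\sigma$ and $\sigma^*$ be the laws of $(s_h,a_h)$ under $P$ and $P^*$. The triangle inequality and data processing give
$$D_{\rm H}(\sigma^*\otimes P_h,\sigma^*\otimes P_h^*)\le D_{\rm H}(\sigma^*,\sigma)+D_{\rm H}(\sigma\otimes P_h,\sigma^*\otimes P_h^*)\le2D_{\rm H}(\mathbb P^{\pi,P},\mathbb P^{\pi,P^*}).$$
The square of the left-hand side is $\mathbb E^{\pi,P^*}D_{\rm H}^2(P_h,P_h^*)$. Moreover, the simulation lemma gives
$$|V^k(\pi,P)-V^k(\pi,P^*)|\le H\sum_h\mathbb E^{\pi,P^*}D_{\rm TV}(P_h,P_h^*).$$
Apply Definition 4.7 to the pair $(P,\pi^{k,P})$ with $P\sim\mu_k$. We obtain
$$\mathbb E_{P\sim\mu_k}\big[v_k(P)-V^k(\pi^{k,P},P^*)\big]\le H^2\big(\sqrt{4\Gamma I_k}+1/T\big)\le\frac{I_k}{e\eta}+e\eta\Gamma H^4+\frac HK.\tag{A.1}$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_k\big(\mathbb E_{P\sim\mu_k}V^k(\pi^{k,P},P^*)-V^k(\pi^k,P^*)\big)\le H\sqrt{K\log(1/\delta)/2}.\tag{A.2}$$

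Now add Lemma 4.8, Lemma 4.9, the sum of (A.1) over $k$, and (A.2). The terms $I_k$ cancel. The terms involving $\eta$ total at most
$$\eta^{-1}\log(N/\delta)+4\eta\Gamma H^4K=4\sqrt{\Gamma H^3T\log(N/\delta)}.$$
The right-hand side of (A.2) is at most $\sqrt{\Gamma H^3T\log(N/\delta)}$. This proves the theorem. □

## B Proof of Theorem 4.3

### B.1 An Entropy Lemma for Gaussian Shifts

Fix $b>0$ and $\tau\in(0,1]$. With $\Phi$ the standard normal distribution function, let
$$\kappa=2\Phi(-b/2),\qquad t_0=\lceil32\,d\log(14/\tau)/\kappa\rceil.$$
Partition $\mathbb R^d$ into the cubes of side $\tau$ centered at the points of $\tau\mathbb Z^d$. Let $\xi$ be standard Gaussian in $\mathbb R^d$, and let $\tilde\xi$ be a conditionally independent copy of $\xi$ given its cube. Then $\tilde\xi$ is also standard Gaussian, and $\|\xi-\tilde\xi\|\le\sqrt d\,\tau$.

**Lemma B.1.** Let $q$ be a finitely supported distribution on $\{u\in\mathbb R^d:\|u\|\le b\}$. There are functions $\chi_u:\mathbb R^d\to[0,1]$ with
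$$q\{u:\mathbb E\chi_u(\xi)\ge\kappa/2\}\ge1/2$$
and the following property. For every $u$ in the support of $q$, and all square-integrable maps $G_0,G_1$ from $\mathbb R^d$ to a separable Hilbert space,
$$\mathbb E\big[\chi_u(\xi)\|G_1(\xi+u)-G_0(\xi)\|^2\big]\le4t_0\,\mathbb E_{u'\sim q}\mathbb E\|G_1(\xi+u')-G_0(\xi)\|^2+4\max_i\mathbb E\|G_i(\xi)-G_i(\tilde\xi)\|^2.$$

*Proof.* **The walk.** Let $\Omega=\mathbb R^d\times\{0,1\}$, equipped with the product $\bar\nu$ of the Gaussian and uniform measures. Let $\varphi$ be the Gaussian density, and put $c_u(\xi)=\min\{\varphi(\xi),\varphi(\xi+u)\}$. Then
$$\int c_u=2\Phi(-\|u\|/2)\ge\kappa.$$

For a given $u$, pair $\omega=(\xi,0)$ with $\omega'=(\xi+u,1)$. The kernel $\mathcal K_u$ moves from $\omega$ to $\omega'$ with probability $c_u(\xi)/(2\varphi(\xi))$, and from $\omega'$ to $\omega$ with probability $c_u(\xi)/(2\varphi(\xi+u))$. Otherwise it stays put. Under $\bar\nu$, the flow in each direction is $\frac14c_u(\xi)\,\mathrm d\xi$. Hence $\mathcal K_u$ and $\mathcal K=\mathbb E_{u\sim q}\mathcal K_u$ are reversible.

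Let $\omega_0,\omega_1,\dots$ be the stationary chain with kernel $\mathcal K$. Let $Y$ record the cube and the binary coordinate of $\omega_0$. An integer random variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Applying this to each coordinate gives $\mathrm{Ent}(Y)\le d\log(14/\tau)$.

**Entropy increments.** Let $p_t(\omega)$ be the law of $Y$ given $\omega_t=\omega$. Reversibility gives $p_{t+1}=\mathcal Kp_t$. Put
$$E_t=\int\mathrm{Ent}(p_t)\,\mathrm d\bar\nu\in[0,\mathrm{Ent}(Y)],\qquad\Theta_{t,u}(\xi)=D_{\rm TV}\big(p_t(\xi,0),\,p_t(\xi+u,1)\big).$$
For distributions $p,p'$, a weight $\vartheta\le1/2$, and $\bar p=(1-\vartheta)p+\vartheta p'$, Pinsker's inequality gives
$$\mathrm{Ent}(\bar p)-(1-\vartheta)\mathrm{Ent}(p)-\vartheta\,\mathrm{Ent}(p')\ge\vartheta D_{\rm KL}(p'\|\bar p)\ge\tfrac\vartheta2D_{\rm TV}^2(p,p').$$
By concavity of entropy and stationarity,
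$$E_{t+1}-E_t\ge\mathbb E_{u\sim q}\int\big(\mathrm{Ent}(\mathcal K_up_t)-\mathcal K_u\mathrm{Ent}(p_t)\big)\mathrm d\bar\nu\ge\tfrac14\,\mathbb E_{u\sim q}\int c_u\Theta_{t,u}^2.$$

Some $t<t_0$ has $E_{t+1}-E_t\le\kappa/32$. Fix this $t$. By Markov's inequality, $\int c_u\Theta_{t,u}^2\le\kappa/4$ for a set of $u$ of $q$-measure at least $1/2$. For these $u$, the Cauchy–Schwarz inequality gives $\int c_u\Theta_{t,u}\le\frac12\int c_u$. Define
$$\chi_u=(1-\Theta_{t,u})\,c_u/\varphi.$$
Then $\chi_u$ takes values in $[0,1]$, and $\mathbb E\chi_u(\xi)\ge\kappa/2$ for these $u$. This construction does not involve $G_0$ or $G_1$.

**The inequality.** Write $G(\xi,i)=G_i(\xi)$, and define
$$\widehat G(Y)=\mathbb E[G(\omega_0)\mid Y],\qquad\mathcal V(\omega)=\mathbb E_{Y\sim p_t(\omega)}\|G(\omega)-\widehat G(Y)\|^2.$$
For paired points $\omega,\omega'$, the measure $\min\{p_t(\omega),p_t(\omega')\}$ has mass $1-\Theta_{t,u}(\xi)$. Integrating the inequality $\|x-x'\|^2\le2\|x-\widehat G(Y)\|^2+2\|x'-\widehat G(Y)\|^2$ against it gives
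$$(1-\Theta_{t,u}(\xi))\,\|G(\omega)-G(\omega')\|^2\le2\mathcal V(\omega)+2\mathcal V(\omega').$$
Multiply by $c_u(\xi)$ and integrate, using $c_u(\xi)\le\varphi(\xi)$ for the first term and $c_u(\xi)\le\varphi(\xi+u)$ for the second. The left-hand side of the lemma is then at most
$$4\,\mathbb E\|G(\omega_t)-\widehat G(Y)\|^2\le8\,\mathbb E\|G(\omega_t)-G(\omega_0)\|^2+8\,\mathbb E\|G(\omega_0)-\widehat G(Y)\|^2.$$
The last expectation is a conditional variance, so it is at most $\frac12\max_i\mathbb E\|G_i(\xi)-G_i(\tilde\xi)\|^2$.

Finally, $\mathcal K$ is a self-adjoint contraction, and $1-x^t\le t(1-x)$ on $[-1,1]$. Therefore
$$\begin{aligned}\mathbb E\|G(\omega_t)-G(\omega_0)\|^2&=2\langle G,(I-\mathcal K^t)G\rangle\le2t\langle G,(I-\mathcal K)G\rangle\\&=\tfrac t2\,\mathbb E_{u'\sim q}\int c_{u'}(\xi)\,\|G_1(\xi+u')-G_0(\xi)\|^2\,\mathrm d\xi.\end{aligned}$$
Since $c_{u'}\le\varphi$ and $t<t_0$, the lemma follows. □

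### B.2 Proof of Lemma 4.4

We drop $h$ and $s$, and write $x_a=\phi(s,a)$. Define
$$\frac1\beta=\frac12+\gamma,\qquad\frac1{\beta'}=\frac12+\frac\gamma2,\qquad\lambda=\frac4\gamma,\qquad\varrho^2=\frac1{2+2\lambda},\qquad b=\frac{3B}\varrho.$$
Then $3/2\le\beta<\beta'<2$, $\lambda\ge24$, $1/\beta=1/\beta'+2/\lambda$, and $b^2\le75B^2/\gamma$. We write $C_*$ for any quantity of the form $e^{CB^2/\gamma}$. In particular, $1/\kappa\le C_*$.

Apply Lemma B.1 to the law of $bx_a$ with $a\sim q$, for a value of $\tau$ chosen at the end. Let
$$X=\{a:\mathbb E\chi_{bx_a}(\xi)\ge\kappa/2\}.$$
Then $q(X)\ge1/2$, and $X$ does not depend on any model.

Now fix two models, given by $(f,M,Z)$ and $(f^*,M^*,Z^*)$. Put $\Delta=M-M^*$. Let $\mathsf h(a)$ be their Hellinger distance at $a$, and let $\bar{\mathsf h}^2=\mathbb E_{a\sim q}\mathsf h^2(a)$.

**Step 1: agreement at an action gives an approximate period.** Let $v_a=M^*x_a$ and
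$$D_a(y)=\frac{f(y+\Delta x_a)}{Z(a)}-\frac{f^*(y)}{Z^*(a)}.$$
With $y=s'+v_a$, this is the difference of the two densities at $s'$. Both densities are at most $R$, so $\mathbb E_{\nu_{v_a}}D_a^2\le8R\,\mathsf h^2(a)$. Apply Hölder's inequality and (2.1) with the exponent $2/(2-\beta')=1+1/\gamma$. Since $\|v_a\|\le B$, we get
$$\|D_a\|_{L^{\beta'}(\nu)}\le C_*R^{1/2}\,\mathsf h(a)\quad\text{for every }a.\tag{B.1}$$

**Step 2: lifting to the feature space.** The shift $\Delta x_a$ depends on the models. We now express it as the model-independent shift $bx_a$ of an auxiliary Gaussian vector.

Let $\Sigma\in\mathbb R^{2n\times d}$ consist of two stacked copies of $\Delta/b$. Then $\|\Sigma\|\le2\sqrt2B/b\le\varrho$. Let $\zeta$ be standard Gaussian in $\mathbb R^{2n}$ and let $j$ be uniform on $\{1,2\}$, with $\xi,\zeta,j$ independent. Define
$$(y_1,y_2)=\Sigma\xi+(I-\Sigma\Sigma^\top)^{1/2}\zeta.$$
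The vectors $y_1,y_2$ are independent and have law $\nu$. Replacing $\xi$ by $\xi+bx_a$ adds $\Delta x_a$ to both.

For each $\xi$, regard $F_0(\xi)=f^*(y_j)$ and $F_1(\xi)=f(y_j)$ as functions of $(\zeta,j)$. Let $\bar F_i(\xi)$ be their means over $(\zeta,j)$. These means are positive, because $f$ and $f^*$ are continuous, nonnegative, and nonzero. Put $g_i(\xi)=F_i(\xi)/\bar F_i(\xi)$.

We need negative moments of the means. Let $\psi\in\{f,f^*\}$ and $\|v\|\le2B$. By Assumption 4.2, $\mathbb E_{\nu_{v'}}\psi\ge1$ for some $v'$ with $\|v'\|\le B$. The Cauchy–Schwarz inequality and (2.1) give $\mathbb E_{\nu_v}\psi^2\ge e^{-9B^2}$. Since $\psi^2\le R^{3/2}\sqrt\psi$, we get $\mathbb E_{\nu_v}\sqrt\psi\ge R^{-3/2}e^{-9B^2}$. Apply Lemma 2.1 to the function $\frac12\psi(y_1+v)+\frac12\psi(y_2+v)$, with $v=0$ or $v=\Delta x_a$. By concavity of the square root,
$$\|1/\bar F_0(\xi)\|_\lambda,\quad\|1/\bar F_1(\xi)\|_\lambda,\quad\|1/\bar F_1(\xi+bx_a)\|_\lambda\;\le\;R^3e^{18B^2}.\tag{B.2}$$

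Let $F,F'$ be $[0,R]$-valued random variables with positive means $\bar F,\bar F'$. For $z,z'>0$ and $D=F/z-F'/z'$, we have the identity
$$\frac F{\bar F}-\frac{F'}{\bar F'}=\frac z{\bar F}\Big(D-\frac{F'}{\bar F'}\,\mathbb ED\Big).$$
Since $\bar F'\le R$, it implies
$$\Big\|\frac F{\bar F}-\frac{F'}{\bar F'}\Big\|_\beta\le\frac{2zR}{\bar F\bar F'}\,\|D\|_\beta.\tag{B.3}$$

Apply (B.3) conditionally on $\xi$ to $F=F_1(\xi+bx_a)$ and $F'=F_0(\xi)$, with $z=Z(a)\le R$ and $z'=Z^*(a)$. Then $D=D_a(y_j)$. Hölder's inequality with $1/\beta=1/\beta'+2/\lambda$, together with (B.1) and (B.2), gives
$$\|g_1(\xi+bx_a)-g_0(\xi)\|_\beta\le C_*R^{17/2}\,\mathsf h(a)\quad\text{for every }a.\tag{B.4}$$
Next apply (B.3) conditionally on $(\xi,\tilde\xi)$ to $F_i(\xi)$ and $F_i(\tilde\xi)$, with $z=z'=1$. Here $|D|\le L\sqrt d\,\tau$, so
$$\|g_i(\xi)-g_i(\tilde\xi)\|_\beta\le C_*R^7L\sqrt d\,\tau.\tag{B.5}$$

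**Step 3: applying the entropy lemma.** For $0<\beta<2$, the integral $\int_{\mathbb R}|e^{\mathrm i\vartheta u}-e^{\mathrm i\vartheta u'}|^2|\vartheta|^{-1-\beta}\,\mathrm d\vartheta$ is a constant multiple of $|u-u'|^\beta$. Hence there is a map $\Psi$ from $\mathbb R$ to a Hilbert space with $\Psi(0)=0$ and $\|\Psi(u)-\Psi(u')\|^2=|u-u'|^\beta$ (Schoenberg, 1938).

Let $G_i(\xi)=\Psi\circ g_i(\xi)$, viewed as an element of the Hilbert space of square-integrable vector-valued functions of $(\zeta,j)$. The maps $G_i$ are square-integrable by (B.2).

Fix $a\in X$, and write $\chi=\chi_{bx_a}(\xi)$. Let $e_j$ be the value of $g_1(\xi+bx_a)-g_0(\xi)$ at $(\zeta,j)$. Combine Lemma B.1 with (B.4), (B.5), and the bound $\mathbb E_q\mathsf h^\beta\le\bar{\mathsf h}^\beta$. This gives
$$\big(\mathbb E\,\chi\,|e_j|^\beta\big)^{1/\beta}\le C_*R^{17/2}\big(t_0^{1/\beta}\,\bar{\mathsf h}+L\sqrt d\,\tau\big).\tag{B.6}$$

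**Step 4: removing the normalization and the weight.** The normalizers $\bar F_i$ depend on $\xi$. The two copies $y_1,y_2$ let us eliminate them. Define
$$S(y_1,y_2)=f(y_1+\Delta x_a)f^*(y_2)-f(y_2+\Delta x_a)f^*(y_1).$$
By the definition of $e_j$,
$$S=\bar F_1(\xi+bx_a)\,\big(e_1f^*(y_2)-e_2f^*(y_1)\big),$$
so $|S|\le R^2(|e_1|+|e_2|)$. Put $\bar\chi=\mathbb E[\chi\mid y_1,y_2]$. Since $S$ is a function of $(y_1,y_2)$,
$$\big(\mathbb E\,\bar\chi|S|^\beta\big)^{1/\beta}=\big(\mathbb E\,\chi|S|^\beta\big)^{1/\beta}\le2R^2\big(\mathbb E\,\chi|e_j|^\beta\big)^{1/\beta}.\tag{B.7}$$

Averaging $S$ over $y_2\sim\nu_{v_a}$ gives $Z(a)Z^*(a)D_a(y_1)$, and $Z(a)Z^*(a)\ge1$. Let $\ell$ be the density of $\nu_{v_a}\otimes\nu_{v_a}$ relative to $\nu\otimes\nu$. Since $1/\beta\le2/3$, Hölder's inequality gives
$$2D_{\rm TV}\big(P(\cdot|a),P^*(\cdot|a)\big)=\mathbb E_{\nu_{v_a}}|D_a|\le\mathbb E\big[|S|\,\ell\big]\le\big(\mathbb E\,\bar\chi|S|^\beta\big)^{1/\beta}\,\|\bar\chi^{-1/\beta}\|_6\,\|\ell\|_6.$$
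By (2.1), $\|\ell\|_6\le e^{5B^2}$. Now apply Lemma 2.1 with the roles of $\xi$ and $(y_1,y_2)$ exchanged. Since $0\le\chi\le1$ and $a\in X$,
$$\|\bar\chi^{-1/\beta}\|_6\le\|1/\bar\chi\|_\lambda\le(\mathbb E\sqrt\chi)^{-2}\le4/\kappa^2\le C_*.$$
Together with (B.6) and (B.7), this proves
$$D_{\rm TV}\big(P(\cdot|a),P^*(\cdot|a)\big)\le C_*R^{21/2}\big(t_0^{1/2+\gamma}\,\bar{\mathsf h}+L\sqrt d\,\tau\big).$$
The constant $C_*$ here depends neither on $\tau$ nor on the models. Choose $\tau=\varepsilon/(2C_*R^{21/2}L\sqrt d)$. Then $t_0\le C_*\,d\log(RLd/\varepsilon)$, after enlarging $C_*$, and the lemma follows. □

### B.3 From Transfer to Regret

Let $\varepsilon=1/T$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. We show that $\mathcal P$ is $(RJ\Lambda^2,\varepsilon)$-decoupled.

**One state.** Fix $h$ and $s$. Let $(P,a)$ be a random pair that takes finitely many values, and let $q$ be the law of $a$. Write
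$$\bar{\mathsf h}^2(P)=\mathbb E_{a'\sim q}D_{\rm H}^2\big(P_h(\cdot|s,a'),P_h^*(\cdot|s,a')\big).$$
Set $\mathcal A_1=\mathcal A$. As long as $q(\mathcal A_i)>0$, let $X_i\subset\mathcal A_i$ be the set that Lemma 4.4 gives for $q(\cdot\mid\mathcal A_i)$, and put $\mathcal A_{i+1}=\mathcal A_i\setminus X_i$. After $J$ rounds, the remaining actions have mass at most $\varepsilon/2$.

For $a\in X_i$ and every $P$, the total variation distance at $a$ is at most $\Lambda\bar{\mathsf h}(P)/\sqrt{q(\mathcal A_i)}+\varepsilon/2$. Since $\sum_{i\le J}q(X_i)/q(\mathcal A_i)\le J$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,D_{\rm TV}\big(P_h(\cdot|s,a),P_h^*(\cdot|s,a)\big)\le\Lambda\sqrt{J\,\mathbb E\,\bar{\mathsf h}^2(P)}+\varepsilon.\tag{B.8}$$
For $h=1$ the state is fixed, so (B.8) is the required inequality.

**Averaging over states.** Let $h\ge2$, and let $(P,\pi)$ be as in Definition 4.7. Under $\pi$ and $P^*$, the state $s_h$ has a density $\psi_\pi\le R$ relative to $\nu$. Put $\bar\psi=\mathbb E\psi_\pi$.

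Given $s_h=s$, the conditional law of $P$ is at most $R/\bar\psi(s)$ times its unconditional law. Let $q_s$ be the conditional law of $a_h$, and let
$$\mathcal D(s)=\mathbb E_P\,\mathbb E_{a\sim q_s}D_{\rm H}^2\big(P_h(\cdot|s,a),P_h^*(\cdot|s,a)\big),$$
where $P$ has its unconditional law. By (B.8), the conditional mean of the total variation distance is at most $\Lambda\sqrt{JR\,\mathcal D(s)/\bar\psi(s)}+\varepsilon$. Integrating against $\bar\psi\,\mathrm d\nu$ and using Jensen's inequality, we obtain
$$\mathbb E\,\mathbb E^{\pi,P^*}D_{\rm TV}(P_h,P_h^*)\le\Lambda\sqrt{JR}\int\sqrt{\bar\psi\mathcal D}\,\mathrm d\nu+\varepsilon\le\Big(RJ\Lambda^2\int\bar\psi\mathcal D\,\mathrm d\nu\Big)^{1/2}+\varepsilon.$$
The last integral equals $\mathbb E\,\mathbb E^{\pi',P^*}D_{\rm H}^2(P_h,P_h^*)$, so $\mathcal P$ is decoupled as claimed.

Finally, $\sqrt{RJ}\,\Lambda\le R^{11}e^{CB^2/\gamma}d^{1/2+\gamma}\log^2(RLdT)$. Theorem 4.3 now follows from Theorem 4.10. □

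## C Proof of Theorem 4.6

Put $f_h(s,y)=g_w(h,s,W_1y)$. Since $W_2=W_1M$, we have $\mathrm{NN}_w(h,s,a,s')=f_h(s,s'+M\phi(s,a))$. Thus Assumption 4.2 holds, and it remains to bound $N$.

The normalizing constants are at least one. Hence the kernels of $w$ and $w'$ at $(s,a)$ are within total variation distance
$$\int|\mathrm{NN}_w-\mathrm{NN}_{w'}|\,\mathrm d\nu\le L(1+\|s\|+\sqrt n)\|w-w'\|.$$
Under every policy, $\mathbb E\|s_h\|\le R\sqrt n$. Summing over steps, the two models are within distance $3HLR\sqrt n\,\|w-w'\|$ of each other.

Take a maximal subset of $\mathcal W$ that is separated at scale $\delta/(3TLR\sqrt n)$. It yields a $(\delta/K)$-net of $\mathcal P$, and a volume comparison gives
$$\log N\le p\log(9TL^2R\sqrt n/\delta).$$
Substituting this into Theorem 4.3 completes the proof. □

## D Proof of Theorem 4.11

All rewards not specified below are zero, and all kernels not specified equal $\nu$. Parts (i)–(iii) use the following observation.

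**Lemma D.1.** Let $H=2$, and let the models be indexed by $a^*\in\mathcal A$. Suppose that in the model $a^*$, every first action $a\ne a^*$ is suboptimal by at least $g_0$. Suppose also that such an action yields an observation whose law is within total variation distance $\tau_0$ of a fixed law. Then every learner whose first actions depend only on these observations has, for some $a^*$, expected regret at least
$$g_0K\big(1-K/|\mathcal A|-K\tau_0\big).$$

*Proof.* Draw $a^*$ uniformly, and run the learner on observations from the fixed law. It plays $a^*$ with probability at most $K/|\mathcal A|$. We can couple this run with the true one so that, except with probability $K\tau_0$, they agree until $a^*$ is played. So with probability at least $1-K/|\mathcal A|-K\tau_0$, the true run never plays $a^*$. □

**Proof of (i).** We adapt the hidden-cap construction of Dong et al. (2021). By Hoeffding's inequality and a union bound over random sign vectors, there are $\lfloor e^{d/16}\rfloor$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. Let these be the actions, and let $\phi(s,a)=a$.

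Let $M$ have first row $0$ and second row $Ba^{*\top}$. Define
$$f(y)=2+\mathrm{clamp}(y_1,-g,g),\qquad g=\mathrm{clamp}(y_2-B+1,0,1).$$
By symmetry in $y_1$, we have $Z=2$. The reward $r_2$ is the indicator that the first coordinate of the state is positive.

Let $z$ be standard normal, and let $c_0=\mathbb E\,\mathrm{clamp}(z,0,1)\ge0.15$. The mean reward is $\frac12+\frac12\mathbb E\,\mathrm{clamp}(z,0,g)$, where the expectation is under $\nu$ and $g$ is independent of $z$.

- At $a=a^*$, we have $g=1$ with probability $1/2$.
- At $a\ne a^*$, we have $g>0$ with probability at most $\Phi(1-B/2)\le\tau_0:=e^{-B^2/32}$. In particular, the next-state law is within $\tau_0$ of $\nu$.

The gap is therefore at least $c_0(1/4-\tau_0/2)\ge1/40$. Since $|\mathcal A|\ge1/\tau_0$, Lemma D.1 gives the claim.

**Proof of (ii).** Use the same actions, with the reward $r_2(s)=\mathbf 1\{s>0\}$. Let the first layer compute $(s',\langle a^*,a\rangle)$. Let the output be $2+\mathrm{clamp}(s',-g,g)$, where $g=\mathrm{clamp}(2\langle a^*,a\rangle-1,0,1)$. Every $a\ne a^*$ yields exactly $\nu$, and the gap is $c_0/2$. Lemma D.1 applies with $\tau_0=0$.

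**Proof of (iii).** Let $\mathcal A=\{\pm1\}^n$, $\phi(s,a)=(a,1)/\sqrt{n+1}$, and $\varpi=1/(n+1)$. Let $M=\frac\varpi8\sqrt{n+1}\,[I,-a^*]$. Then $\|M\|=1/8$ and $M\phi(s,a)=\varpi(a-a^*)/8$. Define
$$\sigma(u)=\mathrm{clamp}\big(8n\cos(2\pi u/\varpi),-1,1\big),\qquad\Pi(y)=\prod_{i=1}^n\sigma(y_i),$$
and let $f=2+\Pi$ and $r_2(s)=(1+\Pi(s))/2$.

If $a\ne a^*$, some coordinate is shifted by $\pm\varpi/4$. The function $\sigma$ is even, while $\sigma(\cdot\pm\varpi/4)$ is odd. Reflecting that coordinate shows that $r_2(s_2)$ has exactly the law it has under $\nu$.

If $a=a^*$, the mean reward exceeds this baseline by $\mathrm{Var}(\Pi)/(4+2\mathbb E\Pi)$, with moments taken under $\nu$. We bound the two moments in turn.

- A standard normal variable modulo $\varpi$ has at most twice the uniform density. Hence $|\sigma|<1$ with probability at most $1/(4n)$, and $\mathbb E\Pi^2\ge3/4$.
- Since $\sigma(u+\varpi/2)=-\sigma(u)$, we have $|\mathbb E\sigma|\le D_{\rm TV}(\mathcal N(0,1),\mathcal N(\varpi/2,1))\le0.1$. Hence $|\mathbb E\Pi|\le0.1$.

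The gap is therefore larger than $1/10$.

In OPO's algorithm, the value target at the second step is $r_2$ in every episode. Its first actions thus depend on the data only through the pairs $(a_1,r_2(s_2))$. Lemma D.1 with $\tau_0=0$ gives the regret bound.

OPO's eluder dimension is that of the functions $(s,a,V)\mapsto\int V\,\mathrm dP_h(\cdot\mid s,a)$. List the actions as $a^1,\dots,a^{2^n}$, and take the inputs $(s_1,a^i,r_2)$ for $i<2^n$. The models indexed by $a^i$ and $a^{2^n}$ agree on the first $i-1$ inputs and differ by more than $1/10$ on the $i$-th. So the eluder dimension is at least $2^n-1$.

**Proof of (iv).** The second state has law $\nu$. Split $\mathbb R$ into $J$ cells of equal $\nu$-measure. Let the actions be the standard basis vectors of $\mathbb R^d$, with $\phi(s,a)=a$. A model assigns an action $a_i^*$ to each cell $i$.

At step 2, let $f(y)=2+\sin y$, and let $M(s)=\epsilon\,a_i^{*\top}$ on cell $i$, where $\epsilon=c\sqrt{dJ/K}\le1$. Let $r_3(s)=(1+\cos s)/2$. With $z$ standard normal, the action $a_i^*$ beats every other action on cell $i$ by
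$$\frac{\sin\epsilon\cdot\mathrm{Var}(\cos z)}{4+2\sin\epsilon\cdot\mathbb E\cos z}\ge c'\epsilon$$
for an absolute constant $c'>0$. The shifted and unshifted densities are both at least $1/3$ and differ by $O(\epsilon)$. Their Kullback–Leibler divergence is therefore at most $C\epsilon^2$.

We now follow Auer et al. (2002). Draw the $a_i^*$ independently and uniformly. Condition on the sequence of second states and on the parameters of all cells other than $i$. Let $K_i$ be the number of visits to cell $i$, and compare with the model that has no shift on that cell. By the chain rule and Pinsker's inequality, the expected number of plays of $a_i^*$ on cell $i$ is at most
$$K_i/d+K_i\sqrt{C\epsilon^2K_i/d}.$$
If $K_i\le2K/J$ and $c$ is small enough, this is at most $3K_i/4$.

Since $K/J\ge2$, Markov's inequality gives
$$\mathbb E\big[K_i\mathbf 1\{K_i\le2K/J\}\big]=\frac KJ\,\mathbb P\big(1+\mathrm{Bin}(K-1,1/J)\le2K/J\big)\ge\frac K{3J}.$$
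Summing over the cells, the expected regret is at least $c'\epsilon K/12$, which is a constant multiple of $\sqrt{dJK}$. □
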